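# A critical power for posterior mean estimation in regular models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ray, Avella Medina and Rush showed that, under a uniform quadratic expansion of the log-likelihood and further conditions, the mean of the $\alpha$-posterior is asymptotically equivalent to the maximum likelihood estimator for every power $\alpha>0$. We determine for which powers the uniform expansion can be replaced by differentiability in mean. Consider i.i.d. data from a correctly specified $p$-dimensional model that is continuously differentiable in $q$-th mean, $2\le q<p$. Under mild identifiability, growth and prior conditions, all $\alpha$-posterior moments converge and the mean is efficient whenever $\alpha\le p/(p-q)$, including the endpoint. Under misspecification with a central condition of order $\eta$, the mean is $\sqrt n$-asymptotically normal for $\alpha\le\eta p/(p-q)$. Two examples show that the bound is exact. In the first, the mean is inconsistent at every larger power. In the second, the mean has a non-Gaussian limit at every larger power, although the maximum likelihood estimator is efficient and the rescaled posterior moments are bounded.

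**Index terms:** power posterior, Bernstein–von Mises, posterior mean, differentiability in quadratic mean, Sobolev exponent

## I. Introduction

The $\alpha$-posterior is proportional to the prior times the likelihood raised to a power $\alpha>0$. Its Bernstein–von Mises theorem was proved in [2], following [3]. Ray, Avella Medina and Rush [1] strengthened this to convergence of moments and deduced that the $\alpha$-posterior mean has the limit law of the maximum likelihood estimator (MLE). In their theory the power has no first-order effect on the mean. Their later work [4] treats data-driven powers and reports that cross-validation often selects very large ones.

These results assume a quadratic expansion of the log-likelihood that is uniform on shrinking balls. The theorems in [5], [6] use uniform expansions too, and [7] uses concavity. Such hypotheses survive multiplication of the log-likelihood by a constant, so they cannot distinguish one power from another. For $\alpha=1$, however, Le Cam's theorem needs only differentiability in quadratic mean and consistent tests [8, Ch. 10]. For $\alpha<1$, posterior concentration can be proved without tests [9], [10]; see [11] for Bernstein–von Mises theorems in this range. At the other extreme, the theory of Ibragimov and Has'minskii for the MLE, formally $\alpha=\infty$, uses moments of order greater than the dimension [12, Chs. I and III].

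We find the exact boundary between these cases. If the model is differentiable in $q$-th mean with $2\le q<p$, and satisfies the conditions of Section II-B, the critical power is

$$\alpha^*=\frac{\eta p}{p-q},$$

where $\eta=1$ for a correctly specified model. Theorem 1 proves moment convergence and asymptotic normality of the mean for $\alpha\le\alpha^*$. It makes no assumption on the MLE and does not assume posterior concentration. Theorem 2 gives a Gaussian mixture model, for any $\eta$, whose posterior mean is inconsistent for every $\alpha>\alpha^*$. Theorem 3 shows, for $\eta=1$, that the threshold remains exact when every assumption of [1] is kept except the uniformity of the expansion. To our knowledge, the threshold and its sharpness are new.

Several ideas in the proofs are borrowed. Roots of the likelihood ratio are treated as random fields in [12], and Sobolev inequalities are used to bound suprema of such fields in [12], [13]. We use the critical embedding to bound integrals instead. The sub-probability measures used under misspecification come from [15]. Narrow spikes are a classical way to defeat the MLE [16], [17]. Here their shape is chosen to saturate the Sobolev inequality.

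## II. Main Results

### A. Notation and preliminaries

We write $|\cdot|$ for the Euclidean norm, $\langle h\rangle=(1+|h|^2)^{1/2}$, and $B(x,R)$ for the closed ball, with $B_R=B(0,R)$. The normal density is $\phi(\cdot\mid\mu,\Sigma)$, and $\phi$ alone is the standard one. Constants $c,C>0$ do not depend on $n$ and may change from line to line. "With high probability" means with probability tending to one.

**Statistical model.** The data $X_1,\dots,X_n$ are i.i.d. from $P_0$. We write $P_0g=\int g\,dP_0$, and $\|\cdot\|_q$ is the norm of $L^q(P_0)$ or $L^q(P_0^n)$. The model consists of jointly measurable densities $f_\theta(x)$ with respect to a measure $\mu$. The parameter set $\Theta$ is $\mathbb R^p$ or a bounded open convex subset of it. Fix $\theta^*\in\Theta$ with $f_{\theta^*}>0$ $P_0$-a.s., and numbers $q\ge2$ and $\eta>0$. Put

$$\rho_\theta=(f_\theta/f_{\theta^*})^\eta,\qquad r_\theta=\rho_\theta^{1/q},\qquad m(\theta)=P_0\rho_\theta .$$

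**Power posterior.** For a prior density $\pi$, the $\alpha$-posterior has density proportional to $\pi(\theta)\prod_if_\theta(X_i)^\alpha$. Its mean is $\hat\theta^B_\alpha$. The posterior density of $h=\sqrt n(\theta-\theta^*)$ is $\pi^{LAN}_{n,\alpha}$, supported on $\Theta_n=\sqrt n(\Theta-\theta^*)$. We set $\theta_h=\theta^*+h/\sqrt n$.

### B. Assumptions

For comparison, the assumptions of [1] are as follows.

- **(A0)** The MLE $\hat\theta^{ML}$ is unique and $\sqrt n(\hat\theta^{ML}-\theta^*)$ is asymptotically normal.
- **(A1)** The prior is continuous and positive near $\theta^*$.
- **(A2)** For a positive definite $V$, the remainder
$$R_n(h)=\sum_i\log\frac{f_{\theta_h}}{f_{\theta^*}}(X_i)-h^TV\sqrt n(\hat\theta^{ML}-\theta^*)+\tfrac12h^TVh$$
tends to zero in probability, uniformly on compact sets.
- **(A3)** $\mathbb E\int|h|^k\pi^{LAN}_{n,\alpha}(h)\,dh$ is bounded in $n$, for some $k$ larger than the moment of interest.

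We work instead with the following conditions.

- **(B0)** $m(\theta)\le1$ for all $\theta$, and $\inf_{|\theta-\theta^*|\ge\delta}\|\rho_\theta-1\|_1>0$ for all $\delta>0$.
- **(B1)** $\pi$ is continuous and positive at $\theta^*$, and $\langle\theta\rangle^b\pi(\theta)$ is bounded for every $b$.
- **(B2)** The map $\theta\mapsto r_\theta\in L^q(P_0)$ is continuously Fréchet differentiable on $\Theta$, and $\|\dot r_\theta\|_q\le C\langle\theta\rangle^{b_0}$ for some $b_0\ge0$.
- **(B3)** With $s=q\dot r_{\theta^*}$, the matrix $J=P_0ss^T$ is nonsingular. The gradient $\nabla m$ is differentiable at $\theta^*$, with derivative $-H$.

The inequality $m\le1$ is the central condition of [14]. By Jensen's inequality, (B0) makes $\theta^*$ the pseudo-true parameter. By (B2), $\nabla m(\theta)=qP_0(r_\theta^{q-1}\dot r_\theta)$. Since $\theta^*$ maximizes $m$, we have $P_0s=0$, and $H$ is symmetric and positive semidefinite. Define

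$$W=J+H,\qquad V=W/\eta,\qquad S_n=n^{-1/2}\sum_is(X_i),\qquad \Delta_n=W^{-1}S_n .$$

Call a correctly specified model **$q$-regular** if three conditions hold:

1. The map $\theta\mapsto f_\theta^{1/q}\in L^q(\mu)$ is continuously differentiable, with polynomially bounded derivative.
2. The Fisher information at $\theta^*$ is nonsingular.
3. Outside each neighborhood of $\theta^*$, $f_\theta$ is bounded away from $f_{\theta^*}$ in total variation.

For $q=2$, the differentiability required here is that of a regular parametric model [18, Sec. 2.1]. For general $q$, it asks for $q$ moments of the score.

**Remark 1.** A $q$-regular model satisfies (B0), (B2) and (B3) with $\eta=1$, $H=0$, and $J$ the Fisher information. Indeed, division by $f_{\theta^*}^{1/q}$ is a contraction from $L^q(\mu)$ to $L^q(P_0)$. Also $\|\rho_\theta-1\|_1\ge\int(f_{\theta^*}-f_\theta)^+d\mu$, which is the total variation distance. Finally, $1-m(\theta)=\int k_\theta^q\,d\mu$ with $k_\theta=f_\theta^{1/q}\mathbb 1\{f_{\theta^*}=0\}$. Since $k_\theta\ge0=k_{\theta^*}$, we have $\dot k_{\theta^*}=0$, and hence $\nabla m(\theta)=o(|\theta-\theta^*|)$.

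### C. Convergence of moments up to the critical power

Let $\alpha^*=\eta p/(p-q)$ if $q<p$, and $\alpha^*=\infty$ if $q\ge p$.

**Theorem 1.** *Assume (B0)–(B3). Let $k\ge0$ and $0<\alpha_0\le\alpha_1<\infty$ with $\alpha_1\le\alpha^*$. Then, in probability,*

$$\sup_{\alpha\in[\alpha_0,\alpha_1]}\int_{\mathbb R^p}\langle h\rangle^k\left|\pi^{LAN}_{n,\alpha}(h)-\phi\big(h\mid\Delta_n,V^{-1}/\alpha\big)\right|dh\to0 .$$

*In particular, $\sqrt n(\hat\theta^B_\alpha-\theta^*)=\Delta_n+o_P(1)$ uniformly in $\alpha\in[\alpha_0,\alpha_1]$, and this sequence converges in distribution to $N(0,W^{-1}JW^{-1})$.*

**Remark 2.** In a 2-regular model with a prior satisfying (B1), the mean is efficient for every finite power when $p\le2$. It is efficient for $\alpha\le3$ when $p=3$, for $\alpha\le2$ when $p=4$, and so on. By uniformity, the power may be chosen from $[\alpha_0,\alpha_1]$ using the data.

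### D. Failure of the Bayes estimator above the critical power

From now on, $2\le q<p$ and $\Theta=\mathbb R^p$. Below, $E$ is standard exponential and $N\sim N(0,I_p)$ is independent of $E$.

Fix $\gamma\in[0,1/q)$ and $\beta>1-2\gamma$. An observation is a pair $(T,Y)$, where $T$ is ancillary with $\mathbb P(T>t)=1/t$ for $t\ge1$. Put $\tau=T^{-\gamma}$, $\sigma=\exp(-T^\beta)$ and

$$g_\sigma(y)=\frac{\phi(y)+\sigma^q\,\sigma^{-p}\phi(y/\sigma)}{1+\sigma^q}.$$

Given $T$, the true density of $Y$ is $\tau^{-p}g_\sigma((y-\theta^*)/\tau)$. The working model uses the true law of $T$ and

$$f_\theta(y\mid T)\ \propto\ g_\sigma\big((y-\theta)/\tau\big)^{1/\eta}.\tag{1}$$

The normalizing constant does not depend on $\theta$. The densities are positive and analytic in $\theta$, and the model is correct when $\eta=1$.

**Theorem 2.** *Let $\eta>0$, and let $\pi$ be continuous and positive on $\mathbb R^p$ and satisfy (B1). For every $\theta^*$, model (1) satisfies (B0)–(B3) with $H=0$. Moreover:*

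*(i) If $\alpha\le\alpha^*$, then $\sqrt n(\hat\theta^B_\alpha-\theta^*)\xrightarrow{d}N(0,J^{-1})$.*

*(ii) If $\alpha>\alpha^*$, then $n^\gamma(\hat\theta^B_\alpha-\theta^*)\xrightarrow{d}E^\gamma N$, and $\hat\theta^B_\alpha-\hat\theta^{ML}=O_P(1/n)$ for any maximizer $\hat\theta^{ML}$ of the likelihood.*

**Remark 3.** For $\gamma=0$, the limit in (ii) is $N(0,I_p)$ with no rescaling. Above $\alpha^*$ the mean is then only as accurate as a single observation. For $\gamma>0$ it is consistent, but the exponent $\gamma$ can be arbitrarily small.

Every positive number is the critical power for some $\eta$. For example, $p=4$, $q=2$, $\eta=1/4$ give $\alpha^*=1/2$. With $\gamma=0$, the ordinary posterior mean and the MLE are then inconsistent, while every power $\alpha\le1/2$ gives a $\sqrt n$-asymptotically normal mean.

In Theorem 2 the MLE also fails. The next result shows that an efficient MLE and bounded posterior moments do not raise the threshold.

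**Theorem 3.** *Let $2\le q<p$ and $\alpha^*=p/(p-q)$. There is a correctly specified $q$-regular model with $\theta^*=0$, Fisher information $I_p$ at $\theta^*$, and positive densities that are $C^\infty$ in $\theta$, for which the following hold under the uniform prior on $B_{3\sqrt p}$.*

*(i) (A0) and (A1) hold, and $\sqrt n\,\hat\theta^{ML}\xrightarrow{d}N(0,I_p)$. With $V=I_p$, $R_n(h)\to0$ in probability for each fixed $h$.*

*(ii) If $\alpha\le\alpha^*$, then $\sqrt n(\hat\theta^B_\alpha-\hat\theta^{ML})\to0$ in probability.*

*(iii) If $\alpha>\alpha^*$, then (A3) holds for every $k$, but $\sqrt n\,\hat\theta^B_\alpha\xrightarrow{d}\sqrt E\,U$, where $U$ is uniform on $[1,2]^p$ and independent of $E$.*

## III. Discussion

In $q$-regular models, with priors satisfying (B1), the uniformity in (A2) can be dropped from the posterior mean theorem of [1] exactly when $\alpha(p-q)\le p$. Equivalently, a power $\alpha>1$ requires $\max\{2,p(1-1/\alpha)\}$ moments of the score. This equals two for $\alpha$ close to one, and for $p>2$ it tends to the dimension as $\alpha\to\infty$.

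The exponent has a simple explanation. A mixture component of width $\sigma$ can have mass of order $\sigma^q$ while keeping the $q$-th moment of the score bounded. Its height is then $\sigma^{q-p}$. Its contribution to the integral of the $\alpha$-th power of the likelihood is $\sigma^{p-\alpha(p-q)}$, which is unbounded precisely when $\alpha>p/(p-q)$.

Our assumptions do not contain those of [1]. That paper allows dependent data and needs no central condition, and we require independence throughout. We also keep the power in a compact subset of $(0,\infty)$. The sharpness results concern the worst case over the class, and a particular model may tolerate larger powers.

## IV. Proofs of Main Results

We use the Sobolev embedding in the following form [19, Thm. 4.12]. If $\Omega\subset\mathbb R^p$ satisfies the cone condition, then

$$\|F\|_{L^{qa}(\Omega)}\le C\|F\|_{W^{1,q}(\Omega)}\tag{2}$$

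for $1\le a\le p/(p-q)$ when $q<p$, and for $1\le a<\infty$ when $q\ge p$. The constant depends only on $p,q,a$ and the cone. One cone serves for all the sets $\Theta_n$.

### A. Proof of Theorem 1

Define

$$u_n(h)=\prod_ir_{\theta_h}(X_i),\qquad v_n(h)=\exp\Big\{\tfrac1q\big(h^TS_n-\tfrac12h^TWh\big)\Big\}.$$

Put $a=\alpha/\eta$ and $a_j=\alpha_j/\eta$. Enlarging $\alpha_1$ if necessary, assume $a_1\ge1$. Then (2) applies with exponent $qa_1$. The density $\pi^{LAN}_{n,\alpha}$ is proportional to $u_n^{qa}\pi(\theta_h)$, taken to be zero off $\Theta_n$. The density $\phi(\cdot\mid\Delta_n,V^{-1}/\alpha)$ is proportional to $v_n^{qa}$. We claim that

$$\sup_{a\in[a_0,a_1]}\int\langle h\rangle^k\big|u_n^{qa}\pi(\theta_h)-v_n^{qa}\pi(\theta^*)\big|\,dh=o_P(1).\tag{3}$$

**The integral over $B_R$.** By Lemma 2 and (2), $u_n/v_n\to1$ in $L^{qa_1}(B_R)$ in probability. For $x\ge0$ and $a\in[a_0,a_1]$,

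$$|x^{qa}-1|\le C\big(|x-1|+|x-1|^{qa_1}\big).$$

Also $\sup_{B_R}v_n=O_P(1)$, and $\pi(\theta_h)\to\pi(\theta^*)$ uniformly on $B_R$. So the part of (3) over $B_R$ is $o_P(1)$ for each $R$.

**The integral outside $B_R$.** Choose $\ell$ with $q\ell a_0\ge k+p+1$, and let $\ell'$ and $F_n$ be as in Lemma 3. By (B1),

$$\langle h\rangle^ku_n^{qa}\pi(\theta_h)=F_n^{qa}\langle h\rangle^{k-qa\ell}\langle h/\sqrt n\rangle^{qa\ell'}\pi(\theta_h)\le C\langle h\rangle^{-p-1}(1+F_n^{qa_1}).$$

For $R\ge1$, the integral of the right side outside $B_R$ is at most

$$\frac CR\Big(1+\|F_n\|^{qa_1}_{L^{qa_1}(\Theta_n)}\Big).$$

The bracket does not depend on $R$, and it is $O_P(1)$ by Lemma 3 and (2). Since $S_n=O_P(1)$, the corresponding tail of $v_n^{qa}$ is also small in probability for large $R$, uniformly in $n$ and $a$. This proves (3).

**Normalization.** Uniformly in $a$, we have $\int v_n^{qa}\,dh\ge c$ and $\int\langle h\rangle^kv_n^{qa}\,dh=O_P(1)$. Dividing each function in (3) by its integral therefore gives the first assertion. The case $k=1$ and the central limit theorem for $S_n$ give the second. ∎

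### B. Proof of Theorem 2

**The assumptions.** The ratio $\rho_\theta$ is the likelihood ratio of the correctly specified location family. By Remark 1, it suffices to show that this family is $q$-regular.

The function $(v,g)\mapsto|v|^q/g^{q-1}$ is convex and homogeneous of degree one, hence subadditive. Therefore

$$\int\frac{|\nabla g_\sigma|^q}{g_\sigma^{q-1}}\,dy\le(1+\sigma^q\sigma^{-q})\,\mathbb E|N|^q=2\,\mathbb E|N|^q .$$

Also $\mathbb E\tau^{-q}=\mathbb ET^{\gamma q}<\infty$. So the $q$-th root of the joint density of $(T,Y)$ has a $y$-gradient in $L^q$. Its translates form a continuously differentiable family in $L^q$, with derivative of constant norm.

The Fisher information is nonsingular, because a density cannot be constant along a direction. The total variation distance between a density and its translate by $z$ is continuous, positive for $z\ne0$, and tends to one as $|z|\to\infty$. This proves $q$-regularity, and (i) follows from Theorem 1.

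**Notation for (ii).** Translating the prior, take $\theta^*=0$. Put $a=\alpha/\eta$ and $\kappa=a(p-q)-p>0$. Let $\xi_i=Y_i/\tau_i$ and

$$L(\theta)=\prod_i\rho_i(\theta),\qquad\rho_i(\theta)=\frac{g_{\sigma_i}(\xi_i-\theta/\tau_i)}{g_{\sigma_i}(\xi_i)}.$$

The posterior is proportional to $L^a\pi$. Since $L$ is continuous and vanishes at infinity, the posterior mean and a maximizer exist.

Let $T_{(1)}>T_{(2)}$ be the two largest $T_i$, and let $*$ be the index of the largest. The variables $1/T_i$ are uniform, so

$$(n/T_{(1)},\,n/T_{(2)})\xrightarrow{d}(E,\,E+E'),\tag{4}$$

where $E'$ is an independent copy of $E$. We can write $g_{\sigma_i}(\xi_i-\theta/\tau_i)=\phi(\xi_i-\theta/\tau_i)(1+b_i(\theta))/(1+\sigma_i^q)$, with

$$b_i(\theta)=\sigma_i^{q-p}\exp\Big\{-\frac{(\sigma_i^{-2}-1)|\theta-Y_i|^2}{2\tau_i^2}\Big\}.$$

Then

$$\{b_i>1\}\subset B(Y_i,C\sigma_i^{1/2}),\qquad\int b_i^a\,d\theta\le C\sigma_i^{-\kappa}.\tag{5}$$

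Fix $0<\delta<\min(\beta,1)$. Put $I=\{i:T_i>n^{1-\delta}\}$ and $\bar\sigma=\exp(-n^{(1-\delta)\beta})$. Then $|I|=O_P(n^\delta)$, and $*\in I$ with high probability.

**Observations outside $I$.** Let $L_0=\prod_{i\notin I}\rho_i$. Each $g_\sigma$ is radially decreasing, so $L_0$ attains its maximum in the convex hull of the $Y_i$. With high probability this hull lies in $B_n$. On that event, the bound $|\nabla\log g_\sigma(y)|\le|y|/\sigma^2$ shows that $\log L_0$ is Lipschitz on $B_n$ with constant $2n^{2+2\gamma}\bar\sigma^{-2}$.

Take a deterministic net of $B_n$ whose mesh is the reciprocal of this constant. It has at most $\exp(Cn^{(1-\delta)\beta})$ points, and $\mathbb EL_0(\theta)=1$ at each of them. Markov's inequality gives

$$\sup_\theta L_0\le\exp\{O_P(n^{(1-\delta)\beta})\}.$$

**Observations in $I$.** We have $\rho_i\le e^{|\xi_i|^2/2}(1+b_i)$ and $\sum_{i\in I}|\xi_i|^2=O_P(n^\delta)$. Given all the $T_j$, the probability that $Y_i$ falls in a fixed ball of radius $x$ is at most $C(x/\tau_i)^p+\sigma_i^q$. By (5), the conditional probability that two of the sets $\{b_i>1\}$, $i\in I$, intersect is at most

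$$C|I|^2\big(\bar\sigma^{p/2}T_{(1)}^{\gamma p}+\bar\sigma^q\big)=o_P(1).$$

When these sets are disjoint, $\prod_{i\in I}(1+b_i)\le2^{|I|}(1+\max_{i\in I}b_i)$. Hence, with high probability and uniformly in $\theta$,

$$L(\theta)\le e^{o_P(n^\beta)}\Big(1+\max_{i\in I}b_i(\theta)\Big).$$

Let $D=B(Y_*,1/n)$. With high probability $b_*\le1$ off $D$. The function $\langle\theta\rangle\pi(\theta)$ is bounded and integrable, so (5) gives

$$\int_{D^c}\langle\theta\rangle L^a\pi\,d\theta\le e^{\kappa T_{(2)}^\beta+o_P(n^\beta)},\qquad\sup_{D^c}L\le e^{(p-q)T_{(2)}^\beta+o_P(n^\beta)}.\tag{6}$$

**The narrowest spike.** Let $D_0=B(Y_*,\tau_*\sigma_*)$, which lies in $D$ with high probability. With high probability $b_*(0)\le1$, and then $\rho_*\ge c\sigma_*^{q-p}$ on $D_0$.

Put $L_1=\prod_{i\ne*}\rho_i$. Joint convexity of the Kullback–Leibler divergence and $q\ge2$ give

$$\mathrm{KL}\big(g_\sigma\,\|\,g_\sigma(\cdot-z)\big)\le\tfrac12(1+\sigma^{q-2})|z|^2\le|z|^2 .$$

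Condition on all the $T_i$ and on $Y_*$. Then $\mathbb E(\log L_1(\theta))^+\le\mathbb EL_1(\theta)=1$, and so

$$\mathbb E|\log L_1(\theta)|\le2+|\theta|^2\sum_iT_i^{2\gamma}.$$

On $D_0$ we have $|\theta|=O_P(n^{-\gamma})$. Also $\sum_iT_i^{2\gamma}=O_P(n)$, because $2\gamma<1$. The average of $\log L_1$ over $D_0$ is therefore $O_P(n^{1-2\gamma})=o_P(n^\beta)$.

The volume of $D_0$ is $c(\tau_*\sigma_*)^p$, and $1/\inf_{D_0}\pi=O_P(1)$. Jensen's inequality now gives

$$\int_{D_0}L^a\pi\,d\theta\ge e^{\kappa T_{(1)}^\beta-o_P(n^\beta)},\qquad\sup_{D_0}L\ge e^{(p-q)T_{(1)}^\beta-o_P(n^\beta)}.\tag{7}$$

**Conclusion.** By (4), $(T_{(1)}^\beta-T_{(2)}^\beta)/n^\beta$ converges in distribution to a strictly positive variable. Comparing (6) with (7) shows that $\hat\theta^B_\alpha$ and every maximizer of $L$ equal $Y_*+O_P(1/n)$. Finally, $n^\gamma Y_*=(n/T_{(1)})^\gamma\xi_*$. Given the $T_i$, the vector $\xi_*$ is standard normal except with probability at most $\sigma_*^q=o_P(1)$. So (4) gives the limit $E^\gamma N$. ∎

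### C. Proof of Theorem 3

**The model.** We use two kinds of peaks. A spike will attract the posterior, and a taller but much thinner comb will attract the MLE.

Take smooth functions $\psi,\chi:\mathbb R^p\to[0,1]$. Let $\psi=1$ on $B_{1/8}$ and $\psi=0$ off $B_{1/4}$. Let $\chi=1$ on $B_1$ and $\chi=0$ off $B_2$. For $t\ge1$, set

$$w_t=e^{-e^t},\qquad w_t'=e^{-e^{2t}},\qquad A_t=t^{-1/2}w_t^{1-p/q},\qquad A_t'=e^{te^t},$$

and $\chi_t(\theta)=\chi(t^{1/4}\theta)(1-\chi(t\theta))$. For $u\in[1,2]^p$, define

$$G_t(\theta,u)=1+\underbrace{A_t\,\psi\Big(\frac{\sqrt t\,\theta-u}{w_t}\Big)}_{\text{spike}}+\underbrace{A_t'\,\chi_t(\theta)\sum_{z\in\mathbb Z^p}\psi\Big(\frac{t\theta-u-z}{w_t'}\Big)}_{\text{comb}} .$$

An observation is $(Y,T,U)\in\mathbb R^p\times[1,\infty)\times[1,2]^p$, with density

$$f_\theta(y,t,u)=\phi(y-\theta)\,t^{-2}\,\frac{G_t(\theta,u)^q}{Z_t(\theta)},\qquad Z_t(\theta)=\int_{[1,2]^p}G_t(\theta,u)^q\,du .$$

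We record four properties.

**(a)** $G_t=Z_t=1$ when $|\theta|\le1/t$. Also $1\le G_t\le\exp(Cte^t)$ everywhere.

**(b)** The spike is supported in $B_{3\sqrt{p/t}}$. The comb is supported in $B_{2t^{-1/4}}$, on at most $Ct^p$ balls of radius at most $w_t'/t$. Its support has volume at most $C(w_t')^p$.

**(c)** In $L^q(du)$, uniformly in $\theta$ and $t$,

$$\|G_t-1\|\le C\big(A_tw_t^{p/q}+A_t'(w_t')^{p/q}\big)\le Cw_t,$$

$$\|\nabla_\theta G_t\|\le C\big(A_t\sqrt t\,w_t^{p/q-1}+A_t'\,t\,(w_t')^{p/q-1}\big)\le C .$$

In particular, $0\le\log Z_t\le Cw_t$.

**(d)** Let $D$ be a fixed ball of radius at most $w_t/t$, and let $U$ be uniform on $[1,2]^p$. Then $G_t(\cdot,U)$ is identically one on $D$ except with probability at most $Cw_t^p$. Indeed, otherwise $U$ lies within $Cw_t$ of a given point, or of a given translate of $\mathbb Z^p$.

By (c), the map $\theta\mapsto G_t/Z_t^{1/q}\in L^q(du)$ is continuously differentiable, with derivative bounded uniformly in $t$. By dominated convergence, $\theta\mapsto f_\theta^{1/q}$ is continuously differentiable in $L^q$ with bounded derivative. By (a), at $\theta^*=0$ the variables $Y,T,U$ are independent, $U$ is uniform, and the score is $Y$. The $Y$-marginals give separation in total variation. Thus the model is $q$-regular, and Theorem 1 applies with $\Delta_n=\sqrt n\,\bar Y$.

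Write $G_i(\theta)=G_{T_i}(\theta,U_i)$. The likelihood is proportional to

$$L(\theta)=e^{-n|\theta-\bar Y|^2/2}\prod_i\frac{G_i(\theta)^q}{Z_{T_i}(\theta)} .$$

For the rest of the proof, $t=T_{(1)}$, and $*$ is its index. By (a) and (4),

$$\sup_\theta\sum_{i\ne*}\log G_i(\theta)\le CnT_{(2)}e^{T_{(2)}}=o_P(e^t).\tag{8}$$

**Proof of (i) and (ii).** The function $L$ is continuous and vanishes at infinity, so it has a maximizer. Condition on all $(T_i,U_i)$, and write $\log L(\theta)=n\theta^T\bar Y+K(\theta)-n|\bar Y|^2/2$. The function $y\mapsto\max_\theta\{n\theta^Ty+K(\theta)\}$ is finite and convex, hence differentiable almost everywhere. For each maximizer $\theta$, the vector $n\theta$ is a subgradient. Since $\bar Y$ has a density, the MLE is almost surely unique.

Let $\theta^\circ$ be a point of $(U_*+\mathbb Z^p)/t$ nearest to $\bar Y$, so that $|\theta^\circ-\bar Y|\le\sqrt p/t$. With high probability $2/t\le|\theta^\circ|\le t^{-1/4}$. Then $G_*(\theta^\circ)\ge A_t'$, and $\log L(\theta^\circ)\ge qte^t-Cn$.

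Let $\mathcal C$ be the support of the comb of observation $*$. Off $\mathcal C$, (8) gives $\log L\le Ce^t+o_P(e^t)$. Hence $\hat\theta^{ML}\in\mathcal C$ with high probability.

Put $t_0=t^{1/4}/2$. By (a) and (b), observations with $T_i\le t_0$ have $G_i=Z_{T_i}=1$ on $\mathcal C$. For the other $i\ne*$, condition on all the $T_j$ and on $U_*$, and apply (d) to each ball of $\mathcal C$. This is allowed because $w_t'/t\le w_{T_i}/T_i$. All these $G_i$ equal one on $\mathcal C$, except with conditional probability at most $Cnt^pw_{t_0}^p=o_P(1)$. By (c), $\sum_i\log Z_{T_i}\le Cnw_{t_0}=o_P(1)$ on $\mathcal C$. Therefore, uniformly on $\mathcal C$,

$$\log L(\theta)=-\tfrac n2|\theta-\bar Y|^2+q\log G_*(\theta)+o_P(1).$$

Now $G_*\le1+A_t+A_t'=A_t'(1+o_P(1))$. The inequality $L(\hat\theta^{ML})\ge L(\theta^\circ)$ thus yields

$$n|\hat\theta^{ML}-\bar Y|^2\le n|\theta^\circ-\bar Y|^2+o_P(1)=o_P(1).$$

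This proves (A0) and, with Theorem 1, part (ii). Condition (A1) is clear.

For fixed $h\ne0$, only observations with $T_i>\sqrt n/|h|$ can have $G_i\ne1$ or $Z_{T_i}\ne1$ at $h/\sqrt n$. By (c) and (d), their total contribution to $\log L$ is $o_P(1)$. Hence $R_n(h)=h^T\sqrt n(\bar Y-\hat\theta^{ML})+o_P(1)=o_P(1)$.

**Proof of (iii): the mean.** Let $\kappa=\alpha(p-q)-p>0$ and $\Omega_n=\{|\bar Y|\le1,\ t\ge\sqrt n\}$. Then $\mathbb P(\Omega_n^c)\le Ce^{-c\sqrt n}$. On the ball $B(U_*/\sqrt t,\,w_t/(8\sqrt t))$ we have $G_*\ge A_t$. So on $\Omega_n$, for all large $n$,

$$\int L^\alpha\pi\,d\theta\ge e^{-Cn}A_t^{q\alpha}(w_t/\sqrt t)^p\ge\exp(\kappa e^t/2).\tag{9}$$

Off the ball $B(U_*/\sqrt t,\,w_t/\sqrt t)$, the spike of observation $*$ vanishes. By (8) and (b), the integral of $L^\alpha\pi$ over that region is at most

$$Ce^{o_P(e^t)}\big(1+(A_t')^{q\alpha}(w_t')^p\big)=e^{o_P(e^t)}.$$

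By (9), the region has posterior mass $o_P(1/n)$. The prior has bounded support, so

$$\sqrt n\,\hat\theta^B_\alpha=\sqrt{n/t}\;U_*+o_P(1)\xrightarrow{d}\sqrt E\,U .$$

**Proof of (iii): condition (A3).** Work on $\Omega_n$ with $n$ large, and consider $|\theta|>3\sqrt{2p/t}$. By (b), every spike with $T_i>t/2$ vanishes at $\theta$. There are two cases.

- If every comb with $T_i>t/2$ also vanishes at $\theta$, then $L(\theta)^\alpha\le\exp(Cnte^{t/2})$.
- Otherwise, let $j$ have the largest $T_j$ among the combs that do not vanish at $\theta$. Then $L(\theta)^\alpha\le\exp(CnT_je^{T_j})$. For each $j$, this occurs on a set of volume at most $C\exp(-pe^{2T_j})$. Since $T_j>\sqrt n/2$, that set contributes at most $C$ to $\int L^\alpha\pi$.

The integral over $|\theta|>3\sqrt{2p/t}$ is therefore at most $\exp(Cnte^{t/2})+Cn\le\exp(\kappa e^t/4)$. By (9), the posterior mass there is at most $\exp(-\kappa e^t/4)\le n^{-k/2}$. Since the prior has bounded support,

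$$\mathbb E\int|h|^k\pi^{LAN}_{n,\alpha}\,dh\le C\,\mathbb E(n/t)^{k/2}+C+Cn^{k/2}\,\mathbb P(\Omega_n^c).$$

The right side is bounded in $n$, because $1/t$ is the minimum of $n$ uniform variables. ∎

## V. Technical Lemmas

Assume (B0), (B2) and (B3) throughout this section. The map $h\mapsto u_n(h)$ is continuously differentiable into $L^q(P_0^n)$, with

$$\nabla u_n(h)=n^{-1/2}\sum_i\dot r_{\theta_h}(X_i)\prod_{j\ne i}r_{\theta_h}(X_j).$$

Take a jointly measurable version of this derivative. Integrating by parts against a countable dense family of test functions shows that, almost surely, $u_n\in W^{1,q}_{\rm loc}(\Theta_n)$ with this weak gradient. Also $\dot r_\theta=0$ a.s. on $\{r_\theta=0\}$, because $r\ge0$ and $\Theta$ is open.

**Lemma 1.** *Let $r\ge0$ satisfy $\bar m=P_0r^q\le1$. Let $e\in L^q(P_0)^p$ vanish on $\{r=0\}$. For $n>q$,*

$$\Big\|n^{-1/2}\sum_ie(X_i)\prod_{j\ne i}r(X_j)\Big\|_q\le\bar m^{\,n/q-1}\Big(C\|e\|_q+\sqrt n\,\big|P_0(r^{q-1}e)\big|\Big),$$

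*where $C$ depends only on $p$ and $q$.*

*Proof.* The case $\bar m=0$ is trivial. Otherwise let $dQ=r^q\,dP_0/\bar m$ and $\xi=e/r$. The left side equals $\bar m^{n/q}\|n^{-1/2}\sum_i\xi(X_i)\|_{L^q(Q^n)}$. By the Marcinkiewicz–Zygmund inequality, the last norm is at most $C\|\xi\|_{L^q(Q)}+\sqrt n|Q\xi|$. Now use $\|\xi\|_{L^q(Q)}=\bar m^{-1/q}\|e\|_q$, $Q\xi=P_0(r^{q-1}e)/\bar m$, and $\bar m\le1$. ∎

The next lemma replaces (A2). It is an expansion in the Sobolev norm itself, which is why the endpoint $\alpha=\alpha^*$ is included.

**Lemma 2.** *For each $R>0$, $\|u_n/v_n-1\|_{W^{1,q}(B_R)}\to0$ in probability.*

*Proof.* Fix $\epsilon>0$. Choose a bounded $\tilde s$ with $P_0\tilde s=0$ and $\|s-\tilde s\|_q\le\epsilon$, and put $\tilde S_n=n^{-1/2}\sum_i\tilde s(X_i)$. We apply Lemma 1 with $r=r_{\theta_h}$ and

$$e=\dot r_{\theta_h}-r_{\theta_h}(\tilde s-Wh/\sqrt n)/q .$$

The sum in that lemma is then $\nabla u_n-u_n(\tilde S_n-Wh)/q$.

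By (B2), $\|e\|_q\le\epsilon+o(1)$ uniformly on $B_R$. Also $\rho_\theta=1+s^T(\theta-\theta^*)+o(|\theta-\theta^*|)$ in $L^1(P_0)$. With (B3), this gives, uniformly on $B_R$,

$$q\sqrt n\,P_0(r^{q-1}e)=\sqrt n\,\nabla m(\theta_h)-\sqrt n\,P_0(\rho_{\theta_h}\tilde s)+m(\theta_h)Wh\ \to\ P_0\big((s-\tilde s)s^T\big)h .$$

Hence

$$\limsup_n\sup_{h\in B_R}\big\|\nabla u_n-u_n(\tilde S_n-Wh)/q\big\|_q\le C\epsilon,$$

with $C$ independent of $\epsilon$. We also have $\mathbb Eu_n(h)^q\le1$ and $\mathbb E|S_n-\tilde S_n|^2\le\epsilon^2$. Fubini's theorem and the Cauchy–Schwarz inequality, followed by $\epsilon\to0$, give

$$\mathbb E\big\|\nabla u_n-u_n(S_n-Wh)/q\big\|_{L^q(B_R)}\to0 .$$

Put $z_n=u_n/v_n$. The function inside the last norm is $v_n\nabla z_n$, and $\sup_{B_R}v_n^{-1}=O_P(1)$. So $\|\nabla z_n\|_{L^q(B_R)}=o_P(1)$. By Poincaré's inequality, $\|z_n-c_n\|_{W^{1,q}(B_R)}=o_P(1)$, where $c_n$ is the average of $z_n$ over $B_R$.

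It remains to show that $c_n\to1$. Lemma 1 with $e=\dot r_{\theta_h}$ gives $\sup_{h\in B_R}\|\nabla u_n(h)\|_q\le C$. Since $u_n(0)=1$, it follows that $\|u_n(h)-1\|_q\le C|h|$. Thus the average of $|z_n-1|$ over $B_\delta$ is $\delta\cdot O_P(1)$, with tightness uniform in $\delta\le R$. For fixed $\delta$, the average of $|z_n-c_n|$ over $B_\delta$ is $o_P(1)$. Letting $n\to\infty$ and then $\delta\to0$ gives $c_n\to1$ in probability. ∎

The last lemma replaces (A3).

**Lemma 3.** *For each $\ell>0$ there is $\ell'>0$ such that $F_n(h)=\langle h\rangle^\ell\langle h/\sqrt n\rangle^{-\ell'}u_n(h)$ satisfies $\|F_n\|_{W^{1,q}(\Theta_n)}=O_P(1)$.*

*Proof.* The $L^1$ expansion of $\rho_\theta$, the nonsingularity of $J$, and (B0) give $c_0\in(0,1]$ with

$$\|\rho_\theta-1\|_1\ge c_0\min(|\theta-\theta^*|,1).$$

By (B2) and Hölder's inequality, $\|\dot\rho_\theta\|_1\le C\langle\theta\rangle^{b_0}$.

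For $j\ge1$, put $d_j=\min(j/\sqrt n,1)$ and $\lambda_j=c_0d_j/32$. Partition the shell $\{h\in\Theta_n:j\le|h|<j+1\}$ into at most $Cj^{p(1+b_0)}$ cells of diameter at most $cj^{-b_0}$. Since $\Theta$ is convex, we can choose $c$ so that, within each cell,

$$\|\rho_{\theta_h}-\rho_{\theta_{h'}}\|_1\le\frac{c_0}{2\sqrt n}\le\frac{c_0d_j}2 .$$

For a cell $Q$ in shell $j$, pick $h_Q\in Q$ and define

$$\zeta_Q=\operatorname{sign}(\rho_{\theta_{h_Q}}-1),\qquad t_Q=\lambda_j(\zeta_Q-P_0\zeta_Q),\qquad g_Q=\frac1{1+t_Q}.$$

Let $h\in Q$ and $\theta=\theta_h$. Then $P_0((\rho_\theta-1)\zeta_Q)\ge c_0d_j/2=16\lambda_j$, and so

$$P_0(\rho_\theta t_Q)\ge16\lambda_j^2-\lambda_j(1-m(\theta)).$$

Since $|t_Q|\le2\lambda_j\le1/16$, we have $g_Q\le1-t_Q+8\lambda_j^2$. Therefore

$$P_0(\rho_\theta g_Q)\le m(\theta)+\lambda_j(1-m(\theta))-8\lambda_j^2\le1-8\lambda_j^2 .\tag{10}$$

Put $\Lambda_n(h)=\prod_ig_Q(X_i)$ for $h\in Q$. For $|h|<1$, take $g_Q=1$ and $\Lambda_n=1$. With $b_1=p(1+b_0)+2$, define

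$$\Gamma_n=1+\sum_{j\ge1}j^{-b_1}\sum_{Q\text{ in shell }j}\ \prod_i(1+t_Q(X_i)).$$

Each product has mean one, so $\mathbb E\Gamma_n\le C$. By construction,

$$1\le\Gamma_n\langle h\rangle^{b_1}\Lambda_n(h)\qquad\text{for all }h\in\Theta_n.\tag{11}$$

Now apply Lemma 1 with $r=g_Q^{1/q}r_{\theta_h}$ and $e=g_Q^{1/q}\dot r_{\theta_h}$. We have $\|e\|_q\le C\langle h\rangle^{b_0}$ and $\|g_Q-1\|_\infty\le C|h|/\sqrt n$. By (B2) and (B3), $|\nabla m(\theta)|\le C\langle\theta\rangle^{b_0}|\theta-\theta^*|$. Hence

$$\sqrt n\,|P_0(r^{q-1}e)|\le\sqrt n\,|\nabla m(\theta_h)|/q+\sqrt n\,\|g_Q-1\|_\infty\|\dot r_{\theta_h}\|_q\le C\langle h\rangle^{b_0+1}.$$

Together with (10), this gives, for $n\ge2q$,

$$\mathbb E\big[\Lambda_n(h)\big(u_n(h)^q+|\nabla u_n(h)|^q\big)\big]\le C\langle h\rangle^{q(b_0+1)}e^{-c\min(|h|^2,n)}.\tag{12}$$

The weight $\omega_n=\langle h\rangle^\ell\langle h/\sqrt n\rangle^{-\ell'}$ satisfies $|\nabla\omega_n|\le(\ell+\ell')\omega_n$. By (11),

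$$\|F_n\|^q_{W^{1,q}(\Theta_n)}\le C\,\Gamma_n\int_{\Theta_n}\omega_n^q\langle h\rangle^{b_1}\Lambda_n\big(u_n^q+|\nabla u_n|^q\big)\,dh .$$

Let $b_2=q\ell+b_1+q(b_0+1)$, and choose $\ell'$ with $q\ell'>b_2+p$. Split the integral at $|h|=\sqrt n$. By (12), its expectation is at most

$$C\int\langle h\rangle^{b_2}e^{-c|h|^2}dh+Cn^{(b_2+p)/2}e^{-cn}\le C .$$

Both random factors are therefore $O_P(1)$. ∎
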